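# The Noise Tolerance of Support Vector Machines with Structured Output Spaces Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

Research report, January 2027

## Abstract

This report determines how much noise can be tolerated when learning linear classifiers with structured output spaces. Suppose that some classifier separates all but a fraction $\eta$ of the examples with margin $\gamma$. The structural support vector machine (SVM) then attains risk $O(\eta/\gamma)$, using only a procedure for the modified recognition task. We prove that the factor $1/\gamma$ is essentially the best possible for all efficient learning methods. First, we consider methods which make at most $Q$ calls of the recognition and feature procedures. For $Q$ between polynomial and exponential in $1/\gamma$, the best factor has order exactly $1/(\gamma\log Q)$. The lower bound is unconditional and holds for bounded (Massart) noise. The upper bound is attained by a new algorithm. Second, we consider methods which know the feature mapping completely. If injective one-way functions exist, then for every $\nu>0$ there is a problem with exact polynomial-time recognition and noise $\gamma^{1-\nu}$ on which every polynomial-time learner has negligible accuracy. Neither lower bound restricts the form of the learned classifier.

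## 1 Introduction

The structural SVM of Tsochantaridis et al. [19] learns a linear classifier whose output space can be exponentially large. Its solvers, such as those of Franc and Hlaváč [10] and of Lacoste-Julien et al. [13], are generic: the user supplies only a feature mapping and a procedure which maximizes a score over the outputs. The goal stated in [10] is to minimize the expected risk, and the quadratic programming task is a substitute for this goal. The substitution matters when the examples are noisy, since noiseless examples can be handled by a perceptron. We ask whether any other efficient method can get closer to the goal.

The SVM approximates the best margin error within a factor $O(1/\gamma)$. For two classes, this factor is known to be optimal within restricted families of methods. Ben-David et al. [2] proved this for convex surrogate losses, and Daniely et al. [5] proved it up to logarithmic factors for kernel methods. Long and Servedio [14] gained a factor $\sqrt{\log(1/\gamma)}$ by boosting. Diakonikolas et al. [7] studied the trade-off between time and the factor for learners which must return a linear classifier.

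Much less is known when the classifier is unrestricted. The hardness results of Daniely [4] and of Diakonikolas et al. [8] give factors smaller than any power of the problem size. For multi-class problems with random label noise, there are lower bounds against statistical query algorithms [9]. To our knowledge, no polynomial factor has been established against all efficient learners, for any output space with tractable recognition. Moreover, with two classes and bounded noise the factor $1/\gamma$ disappears, because risk $\eta+\varepsilon$ is attainable in polynomial time for every noise bound $\eta<1/2$ [6].

In this report, we show that the exponent of $1/\gamma$ in the SVM guarantee is optimal for structured output spaces. For generic methods we find the exact order $1/(\gamma\log Q)$ of the best factor (Corollary 4.3). In particular, any constant level of bounded noise forces $\exp(\Omega(1/\gamma))$ calls. For arbitrary polynomial-time methods we exclude every factor $\gamma^{-c}$ with $c<1$, assuming injective one-way functions (Theorem 4.4). Such hardness would be trivial if recognition were hard. In our problem it is solvable exactly, in polynomial time and for every parameter vector, so the SVM solvers apply.

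We use several known ideas. The algorithm combines the splitting of weighted experts [3] with the random hyperplane argument in Rothvoß's proof [16] of Lovett's theorem [15]. The lower bounds use random sets which rarely intersect, as in the analysis of set disjointness by Babai et al. [1]. The explicit problem locks a secret so that it can be opened from correlated data, like the fuzzy vault [12]. It relies on the relation between sampling and list decoding [18].

### Used notation

The dot product is $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ is the Euclidean norm. We write $[n]=\{1,\dots,n\}$. The vector $\mathbf 1_A$ is the indicator of a set $A$, and $[\![\cdot]\!]$ is the indicator of a statement. The first $i$ bits of a string $s$ are denoted by $s_{\le i}$. A function is negligible if it decreases faster than every inverse polynomial.

## 2 Learning structural classifiers from noisy examples

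This section defines the learning problem and recalls the guarantee of the structural SVM.

Examples $(x,y)\in\mathcal X\times\mathcal Y$ are drawn independently from an unknown distribution $P$, and $\mathcal Y$ is finite. A mapping $\Psi\colon\mathcal X\times\mathcal Y\to\mathbb R^d$ with $\|\Psi(x,y)\|\le1$ defines the linear classifiers
$$f(x;\boldsymbol w)=\operatorname*{argmax}_{y\in\mathcal Y}\langle\boldsymbol w,\Psi(x,y)\rangle. \tag{1}$$
We use the 0/1-loss, so the risk of an arbitrary, possibly randomized, classifier $f$ is $R[f]=\Pr(f(x)\ne y)$. We call $1-R[f]$ its accuracy.

Let $0<\gamma\le1$. A vector $\boldsymbol w$ with $\|\boldsymbol w\|\le1$ *separates* the example $(x,y)$ if
$$\langle\boldsymbol w,\Psi(x,y)-\Psi(x,y')\rangle\ge\gamma\qquad\forall y'\ne y. \tag{2}$$
The margin error $R_\gamma(\boldsymbol w)$ is the probability that (2) fails. The distribution has *bounded noise* $\eta$ if, for some $\boldsymbol w$, the conditional probability that (2) fails is at most $\eta$ for every $x$. This implies $R_\gamma(\boldsymbol w)\le\eta$.

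A learner has *factor* $\alpha$ at precision $\varepsilon$ if, on every problem, its output satisfies
$$\mathbb E\,R[f]\le\alpha R_\gamma(\boldsymbol w)+\varepsilon\qquad\text{for all }\|\boldsymbol w\|\le1. \tag{3}$$

The structural SVM minimizes a regularized average of the slacks
$$\xi(\boldsymbol w;x,y)=\max_{y'\in\mathcal Y}\Big([\![y'\ne y]\!]+\langle\boldsymbol w,\Psi(x,y')-\Psi(x,y)\rangle\Big). \tag{4}$$
The slack bounds the loss from above. At $\boldsymbol w/\gamma$ it vanishes on the examples separated by $\boldsymbol w$ and is at most $1+2/\gamma$ on the others. The standard analysis therefore gives the factor $1+2/\gamma$, with $\mathrm{poly}(1/\gamma,1/\varepsilon)$ examples and evaluations of (4) [13, 17].

We call a learner *generic* if it accesses $\Psi$ only through two procedures:

- The *feature oracle* returns $\Psi(x,y)$ for given $x,y$.
- The *recognition oracle* receives $x$, $\boldsymbol w$ and optionally an output $y_0$. It returns a maximizer of $\langle\boldsymbol w,\Psi(x,y)\rangle$ over $y\ne y_0$.

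These procedures solve both the recognition task (1) and the modified recognition task (4). The learned classifier may call them as well. We count all calls made during learning and during the classification of one test input. Other computation of a generic learner is unrestricted.

## 3 Proposed algorithm

Our goal is a generic learner with factor $O(1/(k\gamma))$ which makes $4^k\,\mathrm{poly}(1/\gamma,1/\varepsilon)$ calls. Here $k$ is an integer with $1\le k\le1/\gamma$, and we set $\delta=k\gamma/10$. The learner keeps a distribution $\mu$ on finitely many vectors in the unit ball. For each input it builds a list of candidate outputs and lets the vectors vote.

### 3.1 Building the list of candidates

For an input $x$ and a list $\mathcal L\subseteq\mathcal Y$, let
$$M(\boldsymbol w)=\max_{y'\in\mathcal L}\langle\boldsymbol w,\Psi(x,y')\rangle,\qquad
\boldsymbol v(\boldsymbol w)=\frac1{\sqrt2}\Big(\boldsymbol w,\ M(\boldsymbol w),\ \sqrt{2-\|\boldsymbol w\|^2-M(\boldsymbol w)^2},\ 0\Big).$$
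The vector $\boldsymbol v(\boldsymbol w)\in\mathbb R^{d+3}$ has unit length. We say that the list *misses* an output $y$ if
$$\mu\big\{\boldsymbol w\ \big|\ \langle\boldsymbol w,\Psi(x,y)\rangle\ge M(\boldsymbol w)+\gamma/2\big\}>1-\delta .$$
A call at the mean of $\mu$ need not improve such a list, because the remaining fraction $\delta$ of the vectors can cancel the margin. Algorithm 1 suppresses these vectors by random hyperplanes.

**Algorithm 1: List of candidates**

1. Let $\mathcal L$ contain one arbitrary output.
2. Repeat $N$ times:

   (a) Draw independent standard Gaussian vectors $\boldsymbol g_1,\dots,\boldsymbol g_k\in\mathbb R^{d+3}$. Using the current list, set $B=\{\boldsymbol w\mid\langle\boldsymbol g_i,\boldsymbol v(\boldsymbol w)\rangle\ge0\ \forall i\}$.

   (b) Call the recognition oracle at $\mathbb E_\mu\big([\![\boldsymbol w\in B]\!]\,\boldsymbol w\big)$ and add its answer to $\mathcal L$.

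**Lemma 3.1** *For every fixed $y$, the final list misses $y$ with probability at most $8\cdot4^k/(\gamma N)$.*

PROOF: Consider an iteration which starts with a list missing $y$. Put $U(\boldsymbol w)=\langle\boldsymbol w,\Psi(x,y)\rangle-M(\boldsymbol w)$, and let $\Delta\ge0$ be the increase of $\mathbb E_\mu M$ in this iteration. At the queried vector, the answer $\hat y$ scores at least as much as $y$. Therefore
$$\Delta\ge\mathbb E_\mu\Big([\![\boldsymbol w\in B]\!]\big(\langle\boldsymbol w,\Psi(x,\hat y)\rangle-M(\boldsymbol w)\big)\Big)\ge\mathbb E_\mu\big([\![\boldsymbol w\in B]\!]\,U(\boldsymbol w)\big). \tag{5}$$

The unit vector $\boldsymbol z=\frac1{\sqrt2}\big(\Psi(x,y),-1,0,\sqrt{1-\|\Psi(x,y)\|^2}\big)$ satisfies $\langle\boldsymbol z,\boldsymbol v(\boldsymbol w)\rangle=U(\boldsymbol w)/2$. We use (5) when $\langle\boldsymbol g_i,\boldsymbol z\rangle\ge0$ for all $i$, and we use $\Delta\ge0$ otherwise. A random halfspace contains two unit vectors with dot product $t$ with probability $\frac14(1+\frac2\pi\arcsin t)$. Hence
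$$\mathbb E\,\Delta\ge4^{-k}\,\mathbb E_\mu\Big(U\cdot\big(1+\tfrac2\pi\arcsin\tfrac U2\big)^k\Big).$$

Where $U\ge0$, the integrand is at least $U$. Where $U=-t<0$, it is at least $-te^{-kt/\pi}\ge-\pi/(ek)$. Since $\delta\le1/10$, we get
$$\mathbb E\,\Delta\ge4^{-k}\Big((1-\delta)\frac\gamma2-\frac{\delta\pi}{ek}\Big)\ge4^{-k}\,\frac\gamma4 .$$
The function $M$ never decreases, so an output missed at the end is missed in all $N$ iterations. The total increase of $\mathbb E_\mu M$ is at most 2. The probability $p$ in question thus satisfies $pN4^{-k}\gamma/4\le2$. ∎

### 3.2 Learning algorithm

We say that $\boldsymbol w$ *votes for* $y$ if $\langle\boldsymbol w,\Psi(x,y)-\Psi(x,y')\rangle\ge\gamma/2$ for all $y'\in\mathcal L\setminus\{y\}$. Once the features of $y$ and of the list are known, the votes require no further calls. The classifier $f_\mu$ runs Algorithm 1 and returns a member of $\mathcal L$ with the largest $\mu$-measure of votes.

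**Algorithm 2: Learning from noisy examples**

1. Start with the single vector $\boldsymbol 0$ of weight 1.
2. For $t=1,\dots,m$, do:

   (a) Let $\mu_t$ be the normalized weights. Run Algorithm 1 for $x_t$ and $\mu_t$.

   (b) For each $\boldsymbol w$ which does not vote for $y_t$, choose $y'\in\mathcal L\setminus\{y_t\}$ such that $\boldsymbol h=\Psi(x_t,y_t)-\Psi(x_t,y')$ satisfies $\langle\boldsymbol w,\boldsymbol h\rangle<\gamma/2$.

   (c) Replace each such $\boldsymbol w$ by two successors, each with a quarter of its weight. One is $\boldsymbol w$ itself. The other is the projection of $\boldsymbol w+\frac\gamma8\boldsymbol h$ onto the unit ball.
3. Return $f_{\mu_t}$ for a uniformly random $t\in[m]$.

**Theorem 3.2** *Let $N=\lceil16\cdot4^k/(\gamma\varepsilon)\rceil$ and $m=\lceil900/(k\gamma^3\varepsilon)\rceil$. Algorithm 2 makes $O(mN)$ calls and has factor $28/(k\gamma)$ at precision $\varepsilon$.*

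PROOF: Fix $\boldsymbol w^*$ in the unit ball, and let $K$ be the number of training examples which it does not separate. Follow one chain of successors. At a split, take the updated vector if $\boldsymbol w^*$ separates the example, and the unchanged vector otherwise. In the first case $\|\boldsymbol w-\boldsymbol w^*\|^2$ decreases by at least
$$\frac\gamma4\langle\boldsymbol w^*-\boldsymbol w,\boldsymbol h\rangle-\frac{\gamma^2}{64}\|\boldsymbol h\|^2\ge\frac{\gamma^2}{16}.$$
The chain therefore splits at most $K+16/\gamma^2$ times, and the final total weight is at least $4^{-K-16/\gamma^2}$.

Now consider a round in which $f_{\mu_t}$ errs, using the list from Step 2(a), although this list does not miss $y_t$. If $y_t\notin\mathcal L$, the votes for $y_t$ have measure at most $1-\delta$. If $y_t\in\mathcal L$, they have measure at most $1/2$, because no vector votes for two members of the list. In both cases the total weight is multiplied by at most $1-\delta/2$. The total weight never increases, so the number of these rounds is at most
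$$\frac{2\ln4}{\delta}\Big(K+\frac{16}{\gamma^2}\Big)\le\frac{28}{k\gamma}\Big(K+\frac{16}{\gamma^2}\Big).$$

By Lemma 3.1, each $y_t$ is missed with probability at most $\varepsilon/2$. Since $\mu_t$ is independent of $(x_t,y_t)$, the expected risk of the returned classifier equals the expected fraction of rounds with an error. This is at most
$$\frac{28}{k\gamma}R_\gamma(\boldsymbol w^*)+\frac{448}{k\gamma^3m}+\frac\varepsilon2\le\frac{28}{k\gamma}R_\gamma(\boldsymbol w^*)+\varepsilon.\qquad∎$$

The number of calls depends neither on $d$ nor on $|\mathcal Y|$. The number of stored vectors can be exponential, so the theorem does not give a polynomial running time.

## 4 Lower bounds

Both lower bounds come from one construction, described in Section 4.1. The unknown parameter vector encodes a set $S$, and each observed output encodes a set $T$. The example is separated when $S\cap T=\emptyset$. This usually holds even for $T$ drawn independently of $S$, so a little noise makes the outputs uninformative about $S$. Further outputs, called decoys, hide the correct output from any query which is correlated with neither set.

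### 4.1 Words and decoys

Let $\ell\ge1$ and $q\ge2$ be integers, and let $J$ be a positive multiple of 4. A *word* $b\in[q]^J$ is identified with the subset $\{(t,b(t))\mid t\in[J]\}$ of $[J]\times[q]$. A *half* is a subset of $[J]\times[q]$ of size $Jq/2$. A word $b$ *avoids* a half $A$ if $|b\cap A|<J/4$.

For a uniform word and a fixed half, $|b\cap A|$ is a sum of $J$ independent indicators and has mean $J/2$. Hoeffding's inequality gives
$$\Pr(b\text{ avoids }A)\le e^{-J/8}. \tag{6}$$

The set of cells $E=[\ell]\times[\ell]\times[J]\times[q]$ consists of blocks indexed by a row $i$ and a column $j$. For sequences of words $a=(a_1,\dots,a_\ell)$ and $b=(b_1,\dots,b_\ell)$, let
$$S(a)=\bigcup_{i,j}\{(i,j)\}\times a_i,\qquad T(b)=\bigcup_{i,j}\{(i,j)\}\times b_j .$$
Both sets have $n=\ell^2J$ cells. We work in $\mathbb R\times\mathbb R^E$. With $\beta=1/(8\ell^2q)$, define
$$\boldsymbol w_a=\frac1{\sqrt2}\Big(1,\ \frac{\mathbf 1_{S(a)}}{\sqrt n}\Big),\qquad
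\boldsymbol\varphi(b)=\frac12\Big(\beta,\ -\frac{\mathbf 1_{T(b)}}{\sqrt n}\Big).$$

A *decoy* $u$ consists of a column $j$, halves $A_1,\dots,A_\ell$, a set $D\subseteq E$ of size $n-\ell J/4$, and one dummy bit. With $A=\bigcup_i\{(i,j)\}\times A_i$, its vector is
$$\boldsymbol\psi(u)=\frac12\Big(\beta,\ -\frac{\mathbf 1_D+\mathbf 1_A/(2q)}{\sqrt n}\Big).$$
The decoy is *inactive* for $a$ if $a_i$ avoids $A_i$ for every $i$, and *active* otherwise.

In both problems below, the output space contains all decoys and two *null* outputs. An active decoy has the feature vector $\boldsymbol\psi(u)$. Inactive decoys and null outputs have the feature vector $\boldsymbol 0$. Each of these outputs has a twin with the same features, so excluding one output $y_0$ does not change their best score.

Given $\boldsymbol w$, let $A_{ij}$ be a half of block $(i,j)$ on which the entries of $\boldsymbol w$ are smallest. Let $D_0$ consist of $n-\ell J/4$ cells of $E$ with the smallest entries. Ties are broken by a fixed rule. The two decoys with data $(j,A_{1j},\dots,A_{\ell j},D_0)$ are the *leading decoys* of column $j$. They maximize $\langle\boldsymbol w,\boldsymbol\psi(u)\rangle$ over all decoys of this column.

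**Lemma 4.1** *The following statements hold.*

*(a) $\|\boldsymbol w_a\|=1$, $\|\boldsymbol\varphi(b)\|\le1$ and $\|\boldsymbol\psi(u)\|\le1$.*

*(b) $\langle\boldsymbol w_a,\boldsymbol\psi(u)\rangle\le0$ for every active decoy $u$. If $S(a)\cap T(b)=\emptyset$, then $\langle\boldsymbol w_a,\boldsymbol\varphi(b)\rangle\ge1/(24\ell^2q)$. If the sets intersect and $J\le8q$, then $\langle\boldsymbol w_a,\boldsymbol\varphi(b)\rangle\le0$.*

*(c) Let $u$ be a leading decoy of column $j$ for $\boldsymbol w$. If $\langle\boldsymbol w,\boldsymbol\varphi(b)\rangle>\langle\boldsymbol w,\boldsymbol\psi(u)\rangle$, then $b_j$ avoids the complement of $A_{ij}$ for some $i$.*

PROOF: Part (a) follows from the triangle inequality, since $\beta\le1/8$ and $\|\mathbf 1_A\|/(2q\sqrt n)=1/\sqrt{8\ell q}\le1/2$.

An active decoy has $|S(a)\cap A|\ge J/4$. Hence
$$2\sqrt2\,\langle\boldsymbol w_a,\boldsymbol\psi(u)\rangle\le\beta-\frac{J}{8qn}=0,\qquad
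2\sqrt2\,\langle\boldsymbol w_a,\boldsymbol\varphi(b)\rangle=\beta-\frac{|S(a)\cap T(b)|}{n}.$$
This gives (b), because $16\sqrt2\le24$, and $\beta\le1/n$ when $J\le8q$.

For (c), suppose that $b_j$ has at least $J/4$ cells outside $A_{ij}$ for every $i$. Remove $J/4$ such cells from $T(b)$ in each block of column $j$, and call the remainder $D$. Every entry of $\boldsymbol w$ at a cell removed from block $(i,j)$ is at least the mean of $\boldsymbol w$ over $A_{ij}$. The sum of these entries is therefore at least $1/(2q)$ times the sum over $A_{ij}$. Thus the vector of the decoy $(j,A_{1j},\dots,A_{\ell j},D)$ scores at least $\langle\boldsymbol w,\boldsymbol\varphi(b)\rangle$, and so does $\boldsymbol\psi(u)$. ∎

### 4.2 Generic learners

Here a single block is enough. Let $108\gamma\le\eta<1/2$, and set
$$\ell=1,\qquad q=\Big\lfloor\frac1{24\gamma}\Big\rfloor,\qquad J=4\Big\lfloor\frac{\eta}{108\gamma}\Big\rfloor .$$
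Then $q\ge1/(27\gamma)$. A uniform word intersects a fixed word with probability $\eta_0=1-(1-1/q)^J\le J/q\le\eta$.

We draw a problem at random. First choose a uniform word $a$. For each $x$ in a large finite set $\mathcal X$, independently choose a uniform word $b_x^+$ disjoint from $a$ and a uniform word $b_x^-$ intersecting $a$.

The output space consists of the null outputs, the decoys and all words, in this order. The recognition oracle returns the first maximizer. A word $b$ has $\Psi(x,b)=\boldsymbol\varphi(b)$ if $b\in\{b_x^+,b_x^-\}$, and $\Psi(x,b)=\boldsymbol 0$ otherwise. An example has a uniform input $x$. Its output is $b_x^-$ with probability $\eta_0$ and $b_x^+$ otherwise.

By Lemma 4.1(b), $\boldsymbol w_a$ separates every $(x,b_x^+)$. Every problem in this family therefore has bounded noise $\eta$.

**Theorem 4.2** *Let $108\gamma\le\eta<1/2$. For every generic learner which uses $m$ examples and at most $Q$ calls, there is a problem with margin $\gamma$, bounded noise $\eta$ and dimension $O(\eta/\gamma^2)$ on which its expected accuracy is at most*
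$$5(Q+1)\exp\Big(-\frac{\eta}{216\gamma}\Big).$$

PROOF: Put $\rho=e^{-J/8}$ and note that $q^{-J}\le\rho$. Take $|\mathcal X|\ge(m+1)^2/\rho$. The training inputs and the test input are then distinct except with probability $\rho$, and we condition on this event. By the choice of $\eta_0$, their outputs are independent uniform words, independent of $a$.

Call $b_x^+$ or $b_x^-$ *hidden* unless it is the observed training output of $x$. Condition on the training set and the test input. The word $a$ remains uniform. If $x$ is not a training input, each of its two hidden words is uniform by symmetry. If $x$ is a training input, its single hidden word equals a given $b$ with probability at most
$$\frac{\Pr(b\cap a\ne\emptyset)}{\eta_0q^J}+\frac{\Pr(b\cap a=\emptyset)}{(1-\eta_0)q^J}=2q^{-J}.$$
In both cases, for any fixed set $W$ of words,
$$\Pr(\text{a hidden word of }x\text{ lies in }W)\le2|W|q^{-J}. \tag{7}$$

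Now run the learner with *ideal* oracles, which treat every decoy as active and give zero features to every hidden word. This run depends only on the training set, the test input and the learner's random choices. Its prediction is correct with probability $q^{-J}$. We bound the probability that the real oracle would answer one of its calls differently.

A feature call differs only for an inactive decoy or a hidden word. By (6) and (7), this has probability at most $2\rho$.

For a recognition call, let $u$ be the first decoy other than $y_0$ which maximizes $\langle\boldsymbol w,\boldsymbol\psi(u)\rangle$. By (6), it is active except with probability $\rho$. By Lemma 4.1(c), (6) and (7), no hidden word of the queried input scores more than $u$, except with probability $2\rho$.

If both events hold, the real and ideal maxima are equal. Both oracles then return the first allowed null output if the maximum is zero. Otherwise they return $u$ if it attains the maximum, and the observed training output if it does not.

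The real and ideal runs coincide until the first different answer. The accuracy, averaged over the random problem, is therefore at most $(3Q+2)\rho$. Some fixed problem satisfies the same bound. Finally, $\rho\le e^{1/2}e^{-\eta/(216\gamma)}$. ∎

**Corollary 4.3** *There is $c>0$ such that the following holds for all sufficiently small $\gamma$ and all $Q$ with $\gamma^{-8}\le Q\le2^{c/\gamma}$. The best factor at precision $1/4$ of a generic learner with at most $Q$ examples and $Q$ calls is*
$$\Theta\Big(\frac1{\gamma\log Q}\Big).$$

PROOF: At precision $1/4$, Algorithm 2 uses $O(4^k\gamma^{-4})$ examples and calls. We can thus take $k=\Theta(\log Q)$ in Theorem 3.2. Conversely, apply Theorem 4.2 with $\eta=216\gamma\ln(10(Q+1))$, which is below $1/2$ for small $c$. The risk is at least $1/2$, so (3) requires $\alpha\ge1/(4\eta)$. ∎

### 4.3 An explicit problem with polynomial-time recognition

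Theorem 4.2 leaves open whether a learner can gain by inspecting $\Psi$. We now give the learner programs for both oracles. These programs must answer every call exactly while keeping the two sets secret. In the previous proof, an exceptional answer occurred only when the query was correlated with a secret word. We therefore encode the secrets so that any such query can be decoded.

We assume an injective one-way function, secure against probabilistic polynomial-time algorithms. Let $\lambda$ be the security parameter and let $\ell=4\lambda^2$. We use two standard consequences of the assumption [11].

- **(F1)** There are polynomial-time maps $F$ and $\kappa$ on $\{0,1\}^\ell$ such that $F$ is injective and $\kappa$ has $2\lambda$ output bits. For uniform $s$, the pair $(F(s),\kappa(s))$ is computationally indistinguishable from $F(s)$ followed by $2\lambda$ independent uniform bits. In particular, $F$ is one-way. To obtain these maps, take $2\lambda$ independent copies of the function with its Goldreich–Levin hard-core bit.
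- **(F2)** There is a private-key encryption $\mathrm{Enc}$ with uniform $2\lambda$-bit keys and error-free decryption which is secure against chosen-plaintext attacks.

Fix $\nu\in(0,1)$ and an integer $C>10/\nu$. Let $q$ be the power of two in $[\lambda^C,2\lambda^C)$, and set
$$J=16\ell,\qquad\Lambda=16q,\qquad\gamma=\frac1{24\ell^2q}.$$
The dimension and $1/\gamma$ are polynomial in $\lambda$, and $\lambda\le1/\gamma$.

**The code.** Let $\mathcal P$ be the set of pairs $(\tau,p)$, where $\tau\in\{0,1\}$ and $p$ is a nonempty bit string of length at most $\ell$. Thus $|\mathcal P|\le2^{\ell+2}$. Identify words with the elements of the field of size $q^J$, and embed $\mathcal P$ in this field. A random polynomial of degree less than $\Lambda$ defines a map $c\colon\mathcal P\to[q]^J$ with $\Lambda$-wise independent uniform values.

Call $c$ *regular* if, for every half $A$, fewer than $\Lambda$ elements of $\mathcal P$ are mapped to words avoiding $A$. By (6) and the union bound, $c$ fails to be regular with probability at most
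$$2^{Jq}\,2^{(\ell+2)\Lambda}\,e^{-J\Lambda/8}=\big(4\,(2/e)^{2\ell}\big)^{\Lambda}\le\frac14\qquad(\ell\ge8). \tag{8}$$
Strings $s,r\in\{0,1\}^\ell$ are encoded by the sequences of words
$$a(s)_i=c(0,s_{\le i}),\qquad b(r)_j=c(1,r_{\le j}).$$

A regular code can be decoded one bit at a time.

**Algorithm 3: Decoding**

The input is $\tau\in\{0,1\}$ and families $\mathcal H_1,\dots,\mathcal H_\ell$, each containing at most $\ell$ halves.

1. Start with the list containing the empty string.
2. For $t=1,\dots,\ell$, extend each listed string by 0 and by 1. Keep an extension $p$ if $c(\tau,p)$ avoids some member of $\mathcal H_t$.
3. Return the final list.

The result consists exactly of the strings all of whose prefixes pass their tests. For regular $c$, at most $\ell\Lambda$ strings survive each step. The running time is therefore polynomial.

**The problem.** The input space consists of the tuples
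$$x=\big(c,\ F(s),\ F(r),\ \mathrm{Enc}_{\kappa(s)}(r)\big), \tag{9}$$
where $c$ is regular and $s,r\in\{0,1\}^\ell$. Since $F$ is injective, $x$ determines $s$ and $r$.

The output space consists of the null outputs, the decoys and the strings $r'\in\{0,1\}^\ell$. Activity of decoys refers to $a(s)$. We set $\Psi(x,r)=\boldsymbol\varphi(b(r))$, and $\Psi(x,r')=\boldsymbol 0$ for $r'\ne r$. The distribution $P_{c,s}$ draws a uniform $r$ and produces the example $(x,r)$.

The mapping $\Psi$ is computable in polynomial time from its arguments alone. For a string $r'$, compare $F(r')$ with $F(r)$. For a decoy, run Algorithm 3 with $\tau=0$ and $\mathcal H_i=\{A_i\}$. The decoy is inactive exactly when a returned string $s'$ satisfies $F(s')=F(s)$. In that case the test also reveals $s$.

**Algorithm 4: Exact recognition**

The input is $x$, a rational vector $\boldsymbol w$ and an optional excluded output $y_0$.

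1. Take the null outputs as the first candidates. Compute the halves $A_{ij}$, and test the leading decoys of all columns for activity.
2. If all leading decoys are active, do:

   (a) Add them to the candidates.

   (b) Run Algorithm 3 with $\tau=1$, where $\mathcal H_j$ consists of the complements of $A_{1j},\dots,A_{\ell j}$. If a returned string has the image $F(r)$, add it.
3. Otherwise the test has revealed $s$. Do:

   (a) Decrypt $r$ and add it to the candidates.

   (b) For each $i,j$, form a half of block $(i,j)$ from the $J/4$ cells of $a(s)_i$ with the smallest entries of $\boldsymbol w$, completed by the remaining cells with the smallest entries. Substitute this half for $A_{ij}$ in the leading decoys of column $j$, and add the resulting decoys.
4. Return the best candidate different from $y_0$.

**Theorem 4.4** *Assume that injective one-way functions exist, and fix $\nu\in(0,1)$. The problem above has the following properties.*

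*(a) The mapping $\Psi$, the recognition task (1) and the modified recognition task (4) can be computed exactly in polynomial time, for every $x\in\mathcal X$ and every rational $\boldsymbol w$.*

*(b) Consider any learner which runs, together with its classifier, in time polynomial in $1/\gamma$. For all large $\lambda$ there is a distribution $P_{c,s}$ with*
$$R_\gamma(\boldsymbol w_{a(s)})\le\gamma^{1-\nu}$$
*on which the expected accuracy of the learner is negligible in $1/\gamma$.*

PROOF: (a) Algorithm 4 runs in polynomial time, so it remains to show that it is exact. The null outputs account for every output with zero features.

In Step 2, the leading decoys are active and score at least as much as every other active decoy. Suppose that $r$ scores more than all of them. By Lemma 4.1(c), for every $j$ the word $c(1,r_{\le j})$ avoids a member of $\mathcal H_j$. Algorithm 3 therefore returns $r$.

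In Step 3, $r$ is a candidate. An active decoy of column $j$ has a row $i$ whose half contains at least $J/4$ cells of $a(s)_i$. Among such halves, the one formed in Step 3(b) has the smallest sum of entries. The other halves and $D_0$ are optimal without any constraint. Thus the candidates contain a best active decoy.

Decoys and null outputs are always added with their twins. Hence the candidates contain a maximizer over $\mathcal Y\setminus\{y_0\}$, which proves (a).

(b) Draw $c$ and $s$ independently at random, without conditioning on regularity. For fixed $s$ and $r$, the words $a(s)_i$ and $b(r)_j$ are independent and uniform for each pair $i,j$. Hence
$$\mathbb E\,|S(a(s))\cap T(b(r))|=n/q.$$
By Markov's inequality and (8), with probability at least $1/2$ the code is regular and
$$\Pr_r\big(S(a(s))\cap T(b(r))\ne\emptyset\big)\le\frac{4n}q=1536\,\ell^5\gamma. \tag{10}$$
Call such pairs $(c,s)$ *admissible*. By Lemma 4.1(b), the left-hand side of (10) bounds $R_\gamma(\boldsymbol w_{a(s)})$. We have $\ell^5=O(\lambda^{10})$ and $\gamma^{-\nu}\ge\lambda^{C\nu}$ with $C\nu>10$. The right-hand side of (10) is therefore at most $\gamma^{1-\nu}$ for large $\lambda$.

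Now generate training examples and a test input by (9), for any $c$. Run the learner and its classifier up to their time bound. The experiment succeeds if the prediction equals the string $r$ of the test input. We change it in two steps.

First, replace $\kappa(s)$ by an independent uniform key. The experiment can be run efficiently from $(F(s),\kappa(s))$ and uses $s$ in no other way. By (F1), the success probability changes negligibly.

Second, replace the ciphertext in the test input by an encryption of zeros. The training ciphertexts can be obtained from an encryption oracle. By (F2), the change is again negligible.

The learner's view now depends on the test string $r$ only through $F(r)$. A success would invert $F$, so its probability is negligible. The original success probability is therefore negligible as well. Conditioning on admissibility at most doubles it, and some admissible pair does not exceed the conditional average. ∎

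A polynomial-time learner with factor $\gamma^{-1+2\nu}$ at precision $1/2$ would have risk at most $\gamma^\nu+1/2$ on these distributions. This contradicts Theorem 4.4. Since $\nu$ is arbitrary, no smaller power of $1/\gamma$ can replace the factor of the SVM.

## 5 Conclusions

We showed that the factor $1/\gamma$ lost by the structural SVM belongs to the general learning problem. Among methods which use only the feature and recognition procedures, a polynomial number of calls improves it by a factor of order $\log(1/\gamma)$ and no more. Tolerating a noise level $\eta\gg\gamma$ requires exponentially many calls in $\eta/\gamma$, even for bounded noise. If injective one-way functions exist, full knowledge of the feature mapping does not improve the exponent of $1/\gamma$ either.

The results have three limits. Algorithm 2 is economical in calls but not in time. The noise in Theorem 4.4 is small on average, whereas in Theorem 4.2 it is bounded at every input. Finally, the hard output spaces are constructed for the purpose. The best factor for two classes, and for particular models such as Markov chains, remains open.
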